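\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\Vn}{V_J^{\mathrm{nat}}}
\newcommand{\Vc}{V_J^{\mathrm{cub}}}

\title{Sharp Limits on Spline Extensions of a Counterfactual Response Model for Principal Stratum Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized neoadjuvant trial, the causal effect on a binary long-term outcome among patients who would respond to the new regimen depends on an odds ratio that is usually varied in a sensitivity analysis. Tan et al.\ (2022) estimate it instead, using a logistic model that is linear in a baseline covariate, and they suggest natural cubic splines with evenly spaced knots for relaxing linearity. We determine how far this relaxation can go. Consider $n$ patients, $J\to\infty$ knot intervals, and a smooth, nondegenerate population in which the linear model is true. Among confidence sets that are valid over the spline model with bounded parameters, the smallest expected length has order $\min(1,J^{5/2}/\sqrt n)$, and we find its exact asymptotic value when $J=o(n^{1/3})$. To first order, all information about the odds ratio comes from the two boundary conditions of the spline. Without them the order is $\min(1,J^{4}/\sqrt n)$. Once $J$ outgrows $n^{1/5}$, or $n^{1/8}$ in the second case, no valid procedure has asymptotic power beyond its level against any interior point of the sensitivity interval, although the effect is still point identified. We also give a finite-sample bound for the linear model: in the first simulation setting of Tan et al., a million patients cannot reliably separate two effects that span 98\% of the nonparametric bounds.
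\end{abstract}

\section{Introduction}

Neoadjuvant trials in breast cancer record pathological complete response at surgery and survival status years later. A natural question is whether the new regimen improves survival among the patients who would respond to it. Randomization does not settle this question. Some control patients who did not respond would have responded to the new regimen, and the data do not show which ones.

Suppose that every responder under control would also respond under treatment. The missing information is then the association, among control non-responders, between survival under control and response under treatment. \citet{gilbert} and \citet{shepherd} describe it by a log odds ratio in a logistic model, and report the causal effect over a range of values of this parameter. \citet{tan} observe that the parameter can be estimated when the model is linear in a baseline covariate with at least three levels and a rank condition holds. They apply this idea to the NSABP B-40 trial. Since linearity may fail, they propose as future work to keep the covariate continuous and to use a natural cubic spline with fixed, evenly spaced knots.

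The proposal lies between two known cases. A straight line can identify the odds ratio, and an unrestricted function of the covariate cannot. An investigator needs to know how many knots a trial of a given size can afford, and which features of the data determine the answer.

Here we answer both questions for a binary uncensored outcome, a scalar covariate and equal randomization. We evaluate procedures at a smooth population in which the linear model is true, so that misspecification plays no role, and we require coverage over the spline model with $J$ knot intervals and bounded parameters. Under a nondegeneracy condition, and as $J\to\infty$ at any speed, we obtain the following results.
\begin{itemize}
\item The smallest expected length of a confidence set is of order $\min(1,J^{5/2}/\sqrt n)$. An explicit set with finite-sample coverage attains this order.
\item For $J=o(n^{1/3})$, one formula gives the smallest expected length up to a factor $1+o(1)$. It describes the whole transition, at $J\asymp n^{1/5}$, from sets that shrink to a point to sets as long as the sensitivity interval.
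\item The information in this formula involves the population only at the two ends of the covariate range. It comes from the convention that a natural spline has no curvature there. If that convention is dropped, $J^{5/2}$ becomes $J^4$ and the transition moves to $J\asymp n^{1/8}$.
\end{itemize}
The lower bounds hold for every procedure, so they cannot be avoided by changing the objective function, the weights or the bootstrap.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:frame} sets up the model. Section~\ref{s:main} states the assumptions and the main results. Section~\ref{s:sim} gives a finite-sample bound in a simulation setting of \citet{tan}, and Section~\ref{s:disc} discusses implications and limitations. The longer proofs are in the appendices.

\section{Related Work}\label{s:related}

Principal stratification is due to \citet{frangakis}. Monotonicity alone yields bounds on principal effects \citep{zhang}, which covariates can narrow \citep{long}. Sensitivity analyses based on selection models are developed by \citet{gilbert}, \citet{shepherd} and \citet{jemiai}. The last of these allows an arbitrary function of the covariate and treats the odds ratio as known. \citet{chen} give recent sharp sensitivity bounds. Point identification is commonly obtained from auxiliary variables or parametric models \citep{ding,jiang}, and \citet{wu} show that parametric outcome models can leave the effects only partially identified.

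The closest work is \citet{tan}, which studies local identification and consistency for the linear model, and gives no theory for the spline model. The warning that a selection parameter is identified only through modeling restrictions is an old one \citep{scharfstein}. Weak identification has been studied for poorly separated mixture components \citep{feller} and for weak shadow variables \citep{bucker}, and \citet{kim} examines weak identifying nonlinearity in selection models by simulation. In our problem the population is fixed, and identification weakens because the analyst adds knots. We are not aware of an earlier lower bound, rate or threshold for this problem.

Several of our tools are borrowed. Expected length at one law, subject to coverage at all laws, is the criterion of \citet{pratt}; \citet{armstrong} use it for moment models of fixed dimension. Our weights are the optimal instruments of \citet{chamberlain}. Our confidence sets invert moment tests in the manner of \citet{anderson}, with a preliminary restriction on the nuisance parameter as in \citet{berger}. The approximation constant for ordinary cubic splines is due to \citet{barrow}, and we include a short proof of the weighted version that we need. That natural boundary conditions can dominate the error of a spline is known from smoothing \citep{rice}. In the present problem this error is the source of identification.

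\section{The Principal Stratification Framework}\label{s:frame}

\subsection{Setting and Estimand}

Let $X\in[0,1]$ be a baseline covariate. Let $S(z)$ and $Y(z)$ be the binary intermediate response and the binary long-term outcome under treatment $z\in\{0,1\}$. The assignment $Z$ is a fair coin, independent of $X$ and of the potential outcomes. We observe $n$ independent copies of $(X,Z,S,Y)$, where $S=S(Z)$ and $Y=Y(Z)$. We assume monotonicity, $S(0)\le S(1)$, and study
\[
\theta=\E\{Y(1)-Y(0)\mid S(1)=1\}.
\]
Write $\pi_{zsy}(x)=\Pr(S=s,Y=y\mid Z=z,X=x)$ and $q_z=\pi_{z10}+\pi_{z11}$. Sample averages are denoted by $\Pn$, and $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix. For functions on $[0,1]$, $\|g\|_\omega^2=\int g^2\omega$ and $\|g\|^2=\int g^2$.

\subsection{Modeling the Counterfactual Response by a Spline}

With $\sigma(t)=1/(1+e^{-t})$, the model is
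\begin{equation}\label{model}
\Pr\{S(1)=1\mid S(0)=0,Y(0)=y,X=x\}=\sigma\{r(x)+\gamma y\}.
\end{equation}
\citet{tan} take $r(x)=\beta_0+\beta_2x$ and $\gamma=\beta_1$. Let $\Vc$ be the space of $C^2$ piecewise cubics with knots $0,1/J,\ldots,1$. The natural cubic splines form the subspace
\[
\Vn=\{r\in\Vc:r''(0)=r''(1)=0\}.
\]
We write $V_J$ for either space. Fix a compact interval $G$ and a constant $B$. The predictor $\ell=r(X)+\gamma Y$ is called \emph{admissible} if $r\in V_J$, $\|r\|_\infty\le B$ and $\gamma\in G$. The interval $G$ plays the role of the range in a sensitivity analysis.

The model can be expressed through observed variables. Let $R_\ell=S+(1-Z)(1-S)\sigma(\ell)$, an imputed value of $S(1)$. For a fixed centering function $m:[0,1]\to[0,1]$, put
\[
\psi_\ell=2(2Z-1)\{R_\ell-m(X)\},\qquad
\phi_{\ell,\vartheta}=2(2Z-1)YR_\ell-2\vartheta ZS.
\]
Whatever $m$ is, \eqref{model} implies
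\begin{equation}\label{moment}
\E(\psi_\ell\mid X)=q_1-q_0-\sum_{y=0}^1\pi_{00y}\,\sigma(r+\gamma y)=0,
\qquad \E\phi_{\ell,\theta}=0,
\end{equation}
and the second equation determines $\theta$.

Conversely, let $P$ be an observed law in which $Z$ is a fair coin independent of $X$ and the first equation holds. Draw $\{S(0),Y(0)\}$ given $X$ as in the control arm, draw $S(1)$ by monotonicity and \eqref{model}, and draw $Y(1)$ given $\{S(1),X\}$ as in the treatment arm. This reproduces $P$. We therefore define the model $\mathcal M_J$ as the set of all such pairs $(P,\ell)$ with $\ell$ admissible.

With $A=2(1-Z)(1-S)$, we will often use the identities
\begin{equation}\label{diff}
\psi_{\ell'}-\psi_\ell=A\{\sigma(\ell)-\sigma(\ell')\},\qquad
\phi_{\ell',\vartheta'}-\phi_{\ell,\vartheta}=AY\{\sigma(\ell)-\sigma(\ell')\}+2(\vartheta-\vartheta')ZS.
\end{equation}

\subsection{Honest Confidence Sets}

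Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. A confidence set $\CS_n\subseteq[-1,1]$ is \emph{honest} if it covers $\theta$ with probability at least $1-\alpha$ under every member of $\mathcal M_J$. Its length $|\CS_n|$ is its Lebesgue measure. It need not be an interval. For a population $P_0$, with expectation $\E_0$, let
\[
L_n=\inf\{\E_0|\CS_n|:\CS_n\text{ is honest}\}.
\]
The infimum includes procedures designed to do well at $P_0$. A lower bound on $L_n$ thus concerns that particular population, and is stronger than a worst-case bound.

\section{Limits of the Spline Extension}\label{s:main}

\subsection{Key Assumptions}

For each $\gamma$, let $\eta_\gamma(x)$ solve the following equation under $P_0$:
\begin{equation}\label{eta}
\sum_{y=0}^1\pi_{00y}(x)\,\sigma\{\eta_\gamma(x)+\gamma y\}=q_1(x)-q_0(x).
\end{equation}
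This is the function $r$ that a sensitivity analysis would pair with $\gamma$.

\begin{assumption}\label{a:smooth}
Under $P_0$, the covariate has a positive continuous density $f$ on $[0,1]$, and the functions $\pi_{zsy}$ are positive and belong to $C^4[0,1]$. Model \eqref{model} holds with $r(x)=\beta_0+\beta_2x$ and with $\gamma=\beta_1$ in the interior of $G$. Finally, $B>\sup_{\gamma\in G}\|\eta_\gamma\|_\infty$.
\end{assumption}

Because the linear model holds, the right side of \eqref{eta} lies strictly between $0$ and $\pi_{000}+\pi_{001}$. Hence $\eta_\gamma$ exists and is unique, and it is a smooth function of $\gamma$ and the $\pi_{zsy}(x)$. Let $\ell_\gamma=\eta_\gamma(X)+\gamma Y$, and define the functions of $x$
\[
d_\gamma=\sum_y\pi_{00y}\sigma'(\eta_\gamma+\gamma y),\quad
w_\gamma=\frac{\pi_{001}\sigma'(\eta_\gamma+\gamma)}{d_\gamma},\quad
v_\gamma=\E_0(\psi_{\ell_\gamma}^2\mid X=x),\quad
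\omega_\gamma=\frac{fd_\gamma^2}{v_\gamma},
\]
where $v_\gamma$ is computed with $m=q_1$. All four are positive and continuous in $(\gamma,x)$. Differentiating \eqref{eta} gives $\partial_\gamma\eta_\gamma=-w_\gamma$, so that
\begin{equation}\label{g}
\eta_\gamma(x)=\beta_0+\beta_2x+(\gamma-\beta_1)g_\gamma(x),\qquad
g_\gamma=-\int_0^1w_{\beta_1+t(\gamma-\beta_1)}\,dt.
\end{equation}
The maps $\gamma\mapsto w_\gamma$ and $\gamma\mapsto g_\gamma$ are continuous into $C^4[0,1]$.

The causal effect reported by a sensitivity analysis at $\gamma$, and its derivative, are
\[
\Theta(\gamma)=\frac{\E_0\{\pi_{111}-\pi_{011}-\pi_{001}\sigma(\eta_\gamma+\gamma)\}}{\E_0q_1},\qquad
\Theta'(\gamma)=-\frac{\E_0\{d_\gamma w_\gamma(1-w_\gamma)\}}{\E_0q_1}<0.
\]
We call $\Theta(G)$ the \emph{sensitivity interval}. As $\gamma\to\infty$ and $\gamma\to-\infty$, the term $\pi_{001}\sigma(\eta_\gamma+\gamma)$ tends to the Fr\'echet bounds $\min(\pi_{001},q_1-q_0)$ and $\max(0,q_1-q_0-\pi_{000})$. Thus $\Theta(\pm\infty)$ are the nonparametric bounds on $\theta$ under monotonicity.

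To describe the information about $\gamma$, let $c_k$ be the minimum of $\int_0^kF^2$ over cubic splines $F$ on $[0,k]$ with integer knots and $F''(0)=1$. The sequence $c_k$ is nondecreasing; let $c_*$ be its limit. Expansion in Legendre polynomials gives $c_1=1/25920$, and the spline $(1-t)_+^3/6$ gives $c_*\le1/252$. Numerically $c_*\approx3.8\times10^{-4}$, a value that no proof uses. Define
\[
\begin{array}{lll}
\text{for }\Vn: & \epsilon_J=J^{-5/2},\quad & \mathcal I(g,\omega)=c_*\{\omega(0)g''(0)^2+\omega(1)g''(1)^2\},\\[6pt]
\text{for }\Vc: & \epsilon_J=J^{-4}, & \mathcal I(g,\omega)=\dfrac1{1209600}\displaystyle\int_0^1\{g^{(4)}\}^2\omega,
\end{array}
\]
and let $I(\gamma)=\mathcal I(g_\gamma,\omega_\gamma)$, a continuous function of $\gamma$.

\begin{assumption}\label{a:nondeg}
$I(\gamma)>0$ for all $\gamma\in G$.
\end{assumption}

This condition is stable under small $C^4$ perturbations of the $\pi_{zsy}$. For an example, take $\beta_1=\beta_2=0$ and $\Pr\{Y(0)=1\mid S(0)=0,X=x\}=b(x)=1/2+\cos(2\pi x)/4$. By \eqref{eta}, $g_\gamma$ is a smooth function of $b$ with a strictly negative derivative. Hence $g_\gamma''(0)\ne0$. Also $g_\gamma'$ vanishes exactly at $0$, $1/2$ and $1$, so $g_\gamma$ is not a cubic. Assumption~\ref{a:nondeg} then holds for both spaces and every $G$.

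Below, $c$ and $C$ are positive constants that do not depend on $n$, $J$, $\gamma$ or $\vartheta$, and that may change from line to line.

\subsection{Distance between the Population and Competing Spline Models}

The value $\gamma$ can be refuted only because $\eta_\gamma$ is not a spline. The first lemma measures by how much it fails to be one.

\begin{lemma}\label{l:approx}
Let $(g,\omega)$ range over a compact subset of $C^4[0,1]\times\{\omega\in C[0,1]:\omega>0\}$. Let $\tilde e$ be the residual of $g$ after orthogonal projection on $V_J$ in the norm $\|\cdot\|_\omega$. Then, uniformly as $J\to\infty$,
\[
\|\tilde e\|_\omega^2/\epsilon_J^2\to\mathcal I(g,\omega),\qquad \|\tilde e\|_\infty\le C\sqrt J\,\epsilon_J.
\]
\end{lemma}

The proof is in Appendix~\ref{app:approx}. Let $\tilde e_\gamma$ be the residual for $(g_\gamma,\omega_\gamma)$, and put
\[
e_\gamma=(\gamma-\beta_1)\tilde e_\gamma,\qquad
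\ell_\gamma^*=\ell_\gamma-e_\gamma(X),\qquad
\Delta(\gamma)=\|e_\gamma\|_{\omega_\gamma}.
\]
Linear functions belong to $V_J$, so \eqref{g} shows that $e_\gamma$ is the residual of $\eta_\gamma$. Uniformly over $G$,
\begin{equation}\label{Delta}
\Delta(\gamma)=\epsilon_J|\gamma-\beta_1|\{I(\gamma)^{1/2}+o(1)\},\qquad \|e_\gamma\|_\infty\le CJ^{-2}.
\end{equation}
In particular, $\ell_\gamma^*$ is admissible for large $J$. The next lemma perturbs $P_0$ so that this predictor becomes exactly correct.

\begin{lemma}\label{l:alt}
Under Assumption~\ref{a:smooth}, for large $J$ and each $\gamma\in G$ there is a law $dQ_\gamma=(1+\zeta_\gamma)\,dP_0$ with $(Q_\gamma,\ell^*_\gamma)\in\mathcal M_J$. Its causal effect $\Theta_J(\gamma)$ is continuous in $\gamma$, and uniformly over $G$,
\[
\|\zeta_\gamma\|_\infty\le CJ^{-2},\qquad
\E_0\zeta_\gamma^2=\{1+o(1)\}\Delta(\gamma)^2,\qquad
|\Theta_J(\gamma)-\Theta(\gamma)|\le C\Delta(\gamma).
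\]
\end{lemma}

\begin{proof}
Take $m=q_1$. By \eqref{eta}, $\E_0(\psi_{\ell_\gamma}\mid X,Z)=0$. Define
\[
\zeta_\gamma=-\psi_{\ell_\gamma}\,
\frac{\E_0(\psi_{\ell_\gamma^*}\mid X)}{\E_0(\psi_{\ell_\gamma^*}\psi_{\ell_\gamma}\mid X)}.
\]
By \eqref{diff} and \eqref{Delta}, the numerator is $d_\gamma e_\gamma\{1+O(J^{-2})\}$ and the denominator is $v_\gamma+O(J^{-2})$. This gives the first two bounds. Since $\E_0(\zeta_\gamma\mid X,Z)=0$, the measure $Q_\gamma$ is a probability law under which $(X,Z)$ is distributed as under $P_0$. By construction $\E_0\{(1+\zeta_\gamma)\psi_{\ell^*_\gamma}\mid X\}=0$, which is the model restriction.

By \eqref{moment}, the causal effect is a ratio of expectations of bounded variables, with denominator bounded away from zero. Passing from $(P_0,\ell_\gamma)$ to $(Q_\gamma,\ell_\gamma^*)$ changes each expectation by at most $C\E_0(|\zeta_\gamma|+|e_\gamma|)\le C\Delta(\gamma)$. For fixed $J$, every quantity in the construction is continuous in $\gamma$.
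\end{proof}

\subsection{The Smallest Expected Length}

Let $\kappa_n=\sqrt n\,\epsilon_J$, and define
\[
\Lambda(\kappa)=\int_G\Phi\big\{z_\alpha-\kappa\,|\gamma-\beta_1|\,I(\gamma)^{1/2}\big\}\,|\Theta'(\gamma)|\,d\gamma .
\]

\begin{theorem}\label{t:main}
Let $V_J$ be $\Vn$ or $\Vc$. Suppose that Assumptions~\ref{a:smooth} and~\ref{a:nondeg} hold and that $J=J_n\to\infty$. Then:
\begin{itemize}
\item[(a)] $L_n\ge\{1-o(1)\}\Lambda(\kappa_n)$;
\item[(b)] if also $J^3/n\to0$, then $L_n=\{1+o(1)\}\Lambda(\kappa_n)$.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower} and part (b) in Appendix~\ref{app:upper}. The range in (b) contains the transition $\kappa_n\asymp1$, which occurs at $J\asymp n^{1/5}$ for natural splines and at $J\asymp n^{1/8}$ for ordinary cubic splines. The value $\Lambda(0)$ is $1-\alpha$ times the length of the sensitivity interval. At the other extreme, the substitution $\gamma=\beta_1+t/\kappa$ and dominated convergence give
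\begin{equation}\label{limit}
\lim_{\kappa\to\infty}\kappa\Lambda(\kappa)
=|\Theta'(\beta_1)|\int_{\mathbb R}\Phi\{z_\alpha-|t|I(\beta_1)^{1/2}\}\,dt
=\frac{2\{z_\alpha\Phi(z_\alpha)+\Phi'(z_\alpha)\}\,|\Theta'(\beta_1)|}{I(\beta_1)^{1/2}}.
\end{equation}

\begin{corollary}\label{c:main}
Suppose that Assumption~\ref{a:smooth} holds and that $J\to\infty$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:nondeg}, $\theta$ is point identified at $P_0$ in $\mathcal M_J$ for all large $J$, and $L_n\asymp\min(1,1/\kappa_n)$. Thus $L_n\to0$ if and only if $J=o(n^{1/5})$ for $\Vn$, and if and only if $J=o(n^{1/8})$ for $\Vc$.
\item[(b)] If $\kappa_n\to0$, every sequence of honest sets satisfies $\liminf P_0(\vartheta\in\CS_n)\ge1-\alpha$ for each $\vartheta$ in the interior of the sensitivity interval. If the sets are honest with no bounds on $\gamma$ and $r$, this holds for each $\vartheta$ strictly between the nonparametric bounds.
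\end{itemize}
\end{corollary}

\begin{proof}
For large $J$, \eqref{Delta} and Assumption~\ref{a:nondeg} give $\eta_\gamma\notin V_J$ for all $\gamma\in G\setminus\{\beta_1\}$, which is identification. By \eqref{limit}, $\Lambda(\kappa)\asymp\min(1,1/\kappa)$, so Theorem~\ref{t:main}(a) gives the lower bound. For the indices with $\kappa_n\ge1$ we have $J\le n^{1/5}$, and Theorem~\ref{t:main}(b) applies. For the other indices we use $L_n\le2$.

Part (b) is the case $\mu=0$ of \eqref{cover} in Appendix~\ref{app:lower}, which does not need Assumption~\ref{a:nondeg}. For its last statement, choose $G$ and $B$ large enough for the given $\vartheta$.
\end{proof}

\subsection{An Explicit Confidence Set for Natural Splines}

The set that attains the exact constant in Theorem~\ref{t:main}(b) is honest over all of $\mathcal M_J$, but its weights are chosen for $P_0$. For natural splines, the optimal order can be reached with no knowledge of $P_0$.

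Take $m=1/2$. Let $\mathbf b(x)$ list an orthonormal basis of $V_J$ in $L^2[0,1]$, and put
\[
\mathbf U_{\ell,\vartheta}=\big(\mathbf b(X)\psi_\ell,\ \phi_{\ell,\vartheta}\big).
\]
Let $\mathbf p(x)\in\mathbb R^8$ list orthonormal bases of the cubics on the first and on the last knot interval, extended by zero. Define $\widehat\CS_n$ as the set of $\vartheta\in[-1,1]$ for which some admissible $\ell$ satisfies
\begin{equation}\label{explicit}
n|\Pn\mathbf U_{\ell,\vartheta}|^2\le\frac{160J}{\alpha}
\qquad\text{and}\qquad
n|\Pn(\mathbf p\,\psi_\ell)|^2\le\frac2\alpha\,\Pn|\mathbf p|^2 .
\end{equation}
The first inequality is a coarse check of fit. The second, which supplies the power, uses only the patients in the two outer knot intervals.

\begin{theorem}\label{t:explicit}
Let $V_J=\Vn$. The set $\widehat\CS_n$ is honest for every $n$ and every $J\ge2$. If $J\to\infty$, then $\E_0|\widehat\CS_n|=O\{\min(1,J^{5/2}/\sqrt n)\}$ at every $P_0$ that satisfies Assumptions~\ref{a:smooth} and~\ref{a:nondeg}.
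\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{A Finite-Sample Bound for the Linear Model}\label{s:sim}

Even a straight line can approximate a competing function $\eta_\gamma$ very well. We show this in Setting~1 of \citet{tan}, which was designed to resemble the B-40 trial. There $X$ is uniform on $\{0,1,2,3\}$ and $(\beta_0,\beta_1,\beta_2)=(-3,-5,0.2)$. The control arm is described by the first three rows of Table~\ref{tab}. Patients with $S(1)=1$ have $Y(1)=1$ with probability $0.85+0.05\,Y(0)$.

\begin{proposition}\label{p:sim}
In this setting, to four decimals, $\theta=0.1795$ and the nonparametric bounds are $0.1092$ and $0.1803$. The linear model contains a second population, with coefficients $(-8.853,\,5,\,0.4135)$ and effect $\theta'=0.1095$, with the following property. For every $n\le10^6$, any confidence set with 95\% coverage at both populations contains both $\theta$ and $\theta'$ with probability at least $0.85$ under Setting~1.
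\end{proposition}

\begin{table}[ht]
\centering
\caption{Setting 1 and a competing population in the same linear model. Here $\delta(x)=\Pr\{S(0)=0,S(1)=1,Y(0)=1\mid X=x\}$, and primes mark the competitor.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $x=0$ & $x=1$ & $x=2$ & $x=3$\\
\midrule
$q_0$ & 0.30 & 0.25 & 0.25 & 0.20\\
$\pi_{001}/(1-q_0)$ & 0.70 & 0.65 & 0.60 & 0.55\\
$\pi_{011}$ & 0.252 & 0.195 & 0.180 & 0.132\\
\midrule
$q_1$ & 0.3101238 & 0.2652473 & 0.2709666 & 0.2302110\\
$q_1'$ & 0.3102099 & 0.2652100 & 0.2709173 & 0.2302467\\
$\delta$ & 0.000164 & 0.000200 & 0.000225 & 0.000269\\
$\delta'$ & 0.010180 & 0.015153 & 0.020819 & 0.030069\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
For the competitor, keep the law of $\{X,S(0),Y(0)\}$ and the law of $Y(1)$ given $\{S(1),X\}$, and use the new coefficients in \eqref{model}. Equations \eqref{model} and \eqref{moment} give the last four rows of the table.

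The quantity $\E\{Y(0)\mid S(1)=1\}=\sum_x(\pi_{011}+\delta)/\sum_xq_1$ equals $0.70583$ in Setting~1 and $0.77581$ for the competitor. In both, $\E\{Y(1)\mid S(1)=1\}=0.88529$ to five decimals. The nonparametric bounds correspond to $\delta=0$ and $\delta=q_1-q_0$.

The two observed laws differ only in the response probabilities under treatment. Their chi-square divergence is therefore
\[
\chi^2=\frac18\sum_{x=0}^3\frac{(q_1'-q_1)^2}{q_1(1-q_1)}<8\times10^{-9}.
\]
The total variation distance between samples of size $n$ is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$, which is below $0.045$ for $n\le10^6$. Under Setting~1, the set thus misses $\theta$ with probability at most $0.05$, and misses $\theta'$ with probability at most $0.095$.
\end{proof}

The two effects span 98\% of the distance between the bounds. At $n=4000$ the total variation distance is below $0.003$. \citet{tan} report a bias of $-0.002$ at this sample size. Any estimator with values in $[-1,1]$ and this bias in Setting~1 has a bias above $0.06$ at the competitor, where the linear model is equally correct.

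\section{Discussion and Future Work}\label{s:disc}

We have found how the spline version of the counterfactual response model passes from point estimation back to sensitivity analysis. For large $J$, doubling the number of knot intervals multiplies the required sample size by about $32$ for natural splines, and by about $256$ for ordinary cubic splines. A check of identification at the population level cannot reveal this loss, because the effect is identified on both sides of the threshold.

The results also show which assumption carries the analysis. With many knots, an estimate from the natural spline model rests on the claim that $r$ has no curvature at the smallest and at the largest covariate value. This is a convention of the basis, and it would need a clinical justification. The conclusion is also fragile. Solving \eqref{eta} under the law $Q_\gamma$ of Lemma~\ref{l:alt}, with log odds ratio $\beta_1$, gives a function within $O(J^{-2})$ of a straight line. A departure from linearity of this size is therefore enough for the spline model to fit perfectly with any prescribed $\gamma\in G$. We suggest reporting the sensitivity interval together with any such estimate.

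Our results have limits. The constants are asymptotic in $J$. The upper bounds concern sets that need not be intervals, and the exact constant is attained with weights chosen for $P_0$. The model bounds $r$ but not its derivatives; a known bound on its third derivative would be an additional assumption, to which our lower bound does not apply. Censored outcomes and several covariates remain to be studied.

\appendix

\section{Proof of the Approximation Lemma}\label{app:approx}

Write $h=1/J$. We use three standard facts.
\begin{itemize}
\item[(S1)] If $g\in C^4$, the spline $\tilde g\in\Vc$ that interpolates $g$ at the knots and has $\tilde g''=g''$ at $0$ and $1$ satisfies $\|g-\tilde g\|_\infty\le Ch^4\|g^{(4)}\|_\infty$ \citep{hall}. By smoothing, the same holds when $g'''$ is Lipschitz.
\item[(S2)] Every piecewise cubic $\rho$ on these knots satisfies $\|\rho\|_\infty\le4\sqrt J\|\rho\|$. This follows from the Legendre expansion on each interval.
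\item[(S3)] Let $M_1,\ldots,M_{J+3}$ be the uniform cubic B-splines that span $\Vc$. Then $h\sum a_j^2\le C\|\sum a_jM_j\|^2$, because on each interval the four nonzero B-splines form a basis of the cubics.
\end{itemize}

\emph{Uniformity and the supremum bound.} Subtracting $h^2g''(0)(1-Jx)^3_+/6$ and the corresponding term at $1$ from $\tilde g$ gives a natural spline. With (S1), this shows that $\|\tilde e\|_\omega/\epsilon_J\le C\|g\|_{C^4}$ for both spaces. The left side is a seminorm in $g$. Replacing $\omega$ by $\omega_1$ multiplies it by a factor between the minimum and the maximum of $(\omega_1/\omega)^{1/2}$. These functions of $(g,\omega)$ are therefore equicontinuous as $J$ varies. Since $\mathcal I$ is continuous, it suffices to prove the limit for a fixed $\omega$ and a fixed polynomial $g$.

The projection $g-\tilde e$ is within $C\epsilon_J$ of $\tilde g$ in $L^2$. Applying (S2) to their difference, and then (S1), gives $\|\tilde e\|_\infty\le C\sqrt J\epsilon_J$.

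\emph{Natural splines.} By (S1),
\begin{equation}\label{boundary}
\|\tilde e\|_\omega=\min\{\|\rho\|_\omega:\rho\in\Vc,\ \rho''(0)=g''(0),\ \rho''(1)=g''(1)\}+O(h^4).
\end{equation}
For $J\ge2k$, rescaling shows that any such $\rho$ has $\int_0^{kh}\rho^2\ge c_kh^5g''(0)^2$, and similarly at $1$. Letting $J\to\infty$ and then $k\to\infty$ gives $\liminf h^{-5}\|\tilde e\|_\omega^2\ge\mathcal I(g,\omega)$.

For the reverse inequality, let $F_k$ attain $c_k$. On some interval $[j-1,j]\subseteq[0,k]$, the integral of $F_k^2$ is at most $c_*/k$. In the B-spline expansion of $F_k$, keep only the terms that are nonzero somewhere on $(0,j)$. The resulting spline $F$ on $[0,\infty)$ equals $F_k$ on $[0,j]$ and vanishes beyond $j+3$. On $[j,j+3]$ it involves three B-splines, all of them nonzero on $(j-1,j)$, so their coefficients are $O(k^{-1/2})$. Hence $F''(0)=1$ and $\int_0^\infty F^2\le c_*+C/k$. In \eqref{boundary}, take $\rho$ to be $h^2g''(0)F(Jx)$ plus the corresponding term at $1$. Letting $J\to\infty$ and then $k\to\infty$ proves the limit.

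\emph{Ordinary cubic splines.} Let $\mathsf B$ be the periodic extension of the Bernoulli polynomial $t^2(1-t)^2-1/30$ from $[0,1]$. It is $C^2$, with $\int_0^1\mathsf B=0$ and $\int_0^1\mathsf B^2=1/2100$. Put $D(x)=h^4g^{(4)}(x)\mathsf B(Jx)/24$. Since $24^2\cdot2100=1209600$, we have $h^{-8}\|D\|_\omega^2\to\mathcal I(g,\omega)$.

The function $g-D$ is $C^2$, and its fourth derivative is $O(h)$ between the knots. Subtracting a fourfold integral of this derivative leaves a member of $\Vc$. By (S1), $g-D$ is therefore within $O(h^5)$ of $\Vc$. It remains to show that the projection of $D$ on $\Vc$ has norm $o(h^4)$.

The translates of a B-spline by multiples of $h$ sum to one. Hence $\int\mathsf B(Jx)M_j(x)\,dx=0$ whenever the support of $M_j$ lies in $[0,1]$. By uniform continuity of $g^{(4)}\omega$, we get $\int DM_j\omega=o(h^5)$ uniformly over these $j$. For the six other indices the integral is $O(h^5)$. The sum of the squares of all these integrals is $o(h^9)$. The Cauchy--Schwarz inequality and (S3) now give $|\int D\rho\,\omega|\le o(h^4)\|\rho\|$ for all $\rho\in\Vc$. \qed

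\section{Proof of the Lower Bound}\label{app:lower}

Let $\CS_n$ be honest, and suppose that Assumption~\ref{a:smooth} holds and $J\to\infty$. Let $\gamma_n$ stay in a compact subset of the interior of $G$. Suppose that $\kappa_n|\gamma_n-\beta_1|$ is bounded and that $\kappa_n|\gamma_n-\beta_1|I(\gamma_n)^{1/2}\to\mu$. We first show that
\begin{equation}\label{cover}
\liminf_{n\to\infty}P_0\{\Theta(\gamma_n)\in\CS_n\}\ge\Phi(z_\alpha-\mu).
\end{equation}

On $G$ we have $\Theta'\le-c$, and Lemma~\ref{l:alt} gives $|\Theta_J(\gamma)-\Theta(\gamma)|\le C\epsilon_J|\gamma-\beta_1|$. For a large constant $C_1$ and large $J$, the continuous function $\Theta_J-\Theta(\gamma_n)$ thus changes sign, or vanishes, between the points $\gamma_n\pm C_1\epsilon_J|\gamma_n-\beta_1|$. Let $\gamma_n'$ be a zero between them. By \eqref{Delta} and the continuity of $I$, we have $\sqrt n\,\Delta(\gamma_n')\to\mu$.

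The law $Q_{\gamma_n'}$ has causal effect exactly $\Theta(\gamma_n)$. So the event $\{\Theta(\gamma_n)\notin\CS_n\}$ is a test of this law with level $\alpha$. The function $\zeta=\zeta_{\gamma_n'}$ satisfies $\E_0\zeta=0$, $\|\zeta\|_\infty\to0$ and $n\E_0\zeta^2\to\mu^2$. By a Taylor expansion and the Lindeberg theorem, the log likelihood ratio $n\Pn\log(1+\zeta)$ converges to $N(-\mu^2/2,\mu^2)$ under $P_0$. By Le Cam's third lemma, it converges to $N(\mu^2/2,\mu^2)$ under $Q_{\gamma_n'}$.

If $\mu>0$, the Neyman--Pearson lemma bounds the limiting power of the test at $P_0$ by $1-\Phi(z_\alpha-\mu)$. If $\mu=0$, the total variation distance tends to zero and the same bound holds. This proves \eqref{cover}.

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
By Fubini's theorem,
\[
\E_0|\CS_n|\ge\int_GP_0\{\Theta(\gamma)\in\CS_n\}\,|\Theta'(\gamma)|\,d\gamma .
\]
It suffices to consider subsequences along which $\kappa_n\to\kappa\in[0,\infty]$. If $\kappa<\infty$, apply \eqref{cover} with $\gamma$ fixed. Fatou's lemma gives $\liminf\E_0|\CS_n|\ge\Lambda(\kappa)$, and $\Lambda(\kappa_n)\to\Lambda(\kappa)>0$. If $\kappa=\infty$, substitute $\gamma=\beta_1+t/\kappa_n$ and apply \eqref{cover} with $t$ fixed. Fatou's lemma shows that $\liminf\kappa_n\E_0|\CS_n|$ is at least the limit in \eqref{limit}. Choosing $\CS_n$ with $\E_0|\CS_n|\le L_n+\Lambda(\kappa_n)/n$ completes the proof.
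\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{A Uniform Expansion}

Suppose that Assumptions~\ref{a:smooth} and~\ref{a:nondeg} hold, $J\to\infty$ and $J^3/n\to0$. Define $\mathbf U_{\ell,\vartheta}$ as in Section~\ref{s:main}, for either space $V_J$ and any centering $m$. By (S2), $|\mathbf b(x)|^2\le16J$. Also $|\psi_\ell|\le2$, and $|\phi_{\ell,\vartheta}|\le4$ for $\vartheta\in[-1,1]$. Hence
\begin{equation}\label{Ubound}
|\mathbf U_{\ell,\vartheta}|^2\le80J.
\end{equation}
Let $t_n=\min\{J,(n/J^3)^{1/8}\}$, which tends to infinity. Say that an admissible $\ell$ \emph{fits} $\vartheta$ if $|\Pn\mathbf U_{\ell,\vartheta}|\le t_n\sqrt{J/n}$.

For $\vartheta\in[-1,1]$, let $\bar\vartheta=\Theta(\bar\gamma)$ be the nearest point of $\Theta(G)$. We abbreviate $\bar\ell=\ell_{\bar\gamma}$ and $\ell^*=\ell^*_{\bar\gamma}$, and drop the subscript $\bar\gamma$ from $d,w,v,\omega,g,e,\tilde e$. Put
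\[
\mu=\sqrt n\,\Delta(\bar\gamma),\qquad \nu=t_n+\mu .
\]
By \eqref{Delta}, $\mu\asymp\kappa_n|\bar\gamma-\beta_1|$ and $\mu J^{3/2}/\sqrt n\le C/J$. It follows that
\begin{equation}\label{small}
\nu J^{3/2}/\sqrt n=o(1),\qquad \nu^2J^{3/2}/\sqrt n+\nu J^{-3/2}=o(1)(1+\mu).
\end{equation}
Throughout this appendix, the $o(1)$ terms are bounded by deterministic null sequences that do not depend on $\vartheta$ or $\ell$.

\begin{lemma}\label{l:expand}
For each $\vartheta$, let $u=u_\vartheta(X)$ be a nonrandom function with $\|u\|\le C$, $\|u\|_\infty\le C\sqrt J$, and $\E_0(ud\rho)=0$ for all $\rho\in V_J$. For large $n$ and each $\vartheta$, outside an event of $P_0$-probability at most $C/\nu^2$, every $\ell$ that fits $\vartheta$ satisfies
\begin{gather}
\|\ell-\bar\ell\|_\infty+|\vartheta-\bar\vartheta|=o(1),\label{close}\\
\sqrt n\,\Pn(u\psi_\ell)=\sqrt n\,\Pn(u\psi_{\bar\ell})+\sqrt n\,\E_0(ude)+o(1)(1+\mu).\label{expand}
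\end{gather}
\end{lemma}

\begin{proof}
Let $\mathbf c=(\mathbf b(X),Y)$. Write $\lambda=\ell-\ell^*=\rho(X)+\tau Y=\mathbf a^T\mathbf c$, where $\rho\in V_J$ and $|\mathbf a|^2=\|\rho\|^2+\tau^2$. For any fixed vector or matrix function $W$ of an observation, Chebyshev's inequality gives
\begin{equation}\label{cheb}
|\Pn W-\E_0W|\le\nu\,(\E_0|W|^2/n)^{1/2}
\end{equation}
outside an event of probability at most $\nu^{-2}$. We work on the event where \eqref{cheb} holds for the five functions
\[
\mathbf U_{\ell^*,\bar\vartheta},\qquad A\mathbf c\mathbf c^T,\qquad uA\sigma'(\ell^*)\mathbf c,\qquad u(\psi_{\ell^*}-\psi_{\bar\ell}),\qquad ZS .
\]
None of them depends on $\ell$. Their root mean squares are $O(\sqrt J)$, $O(J)$, $O(\sqrt J)$, $O(J^{-2})$ and $O(1)$, respectively.

\emph{Step 1: a bound on $\mathbf a$.} We have
\[
\E_0(A\lambda^2)=\int\{\pi_{000}\rho^2+\pi_{001}(\rho+\tau)^2\}f\asymp|\mathbf a|^2 .
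\]
Since $\nu J/\sqrt n\to0$, also $\Pn(A\lambda^2)\asymp|\mathbf a|^2$. Next, $\E_0\mathbf U_{\bar\ell,\bar\vartheta}=0$, so \eqref{diff} and the Cauchy--Schwarz inequality give $|\E_0\mathbf U_{\ell^*,\bar\vartheta}|\le C\|e\|\le C\mu/\sqrt n$. If $\ell$ fits $\vartheta$, it follows that
\begin{equation}\label{score}
|\Pn(\mathbf U_{\ell^*,\bar\vartheta}-\mathbf U_{\ell,\vartheta})|\le C\nu\sqrt{J/n}.
\end{equation}
By \eqref{diff},
\[
\mathbf a^T(\mathbf U_{\ell^*,\bar\vartheta}-\mathbf U_{\ell,\vartheta})
=A\lambda\{\sigma(\ell)-\sigma(\ell^*)\}+2\tau(\vartheta-\bar\vartheta)ZS .
\]
The first term on the right is at least $cA\lambda^2$, because admissible predictors are uniformly bounded. The second term is nonnegative. Indeed, $\Theta$ is decreasing, so $\vartheta>\bar\vartheta$ forces $\bar\gamma=\min G$ and $\tau\ge0$, while $\vartheta<\bar\vartheta$ forces $\bar\gamma=\max G$ and $\tau\le0$. Averaging over the sample and using \eqref{score} gives
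\[
|\mathbf a|\le C\nu\sqrt{J/n}.
\]
Hence $\|\lambda\|_\infty\le C\nu J/\sqrt n=o(1)$. The last coordinate of \eqref{score}, together with \eqref{diff} and $\Pn(ZS)\ge c$, then gives $|\vartheta-\bar\vartheta|=o(1)$. Since $\|e\|_\infty\to0$, this proves \eqref{close}.

\emph{Step 2: from $\bar\ell$ to $\ell^*$.} By \eqref{diff}, the mean of $u(\psi_{\ell^*}-\psi_{\bar\ell})$ is $\E_0(ude)+O(\|e\|_\infty\|u\|\|e\|)$. With \eqref{cheb},
\[
\sqrt n\,\Pn\{u(\psi_{\ell^*}-\psi_{\bar\ell})\}=\sqrt n\,\E_0(ude)+O(\nu J^{-2}).
\]

\emph{Step 3: from $\ell^*$ to $\ell$.} We have $\psi_{\ell^*}-\psi_\ell=A\sigma'(\ell^*)\lambda+O(A\lambda^2)$. Treating $\mathbf a$ as fixed in the expectation,
\[
\E_0\{uA\sigma'(\ell^*)\lambda\}=\E_0(ud\rho)+\tau\E_0(udw)+O(J^{-2}|\mathbf a|).
\]
The first term is zero. By Lemma~\ref{l:approx}, $w$ is within $C\epsilon_J$ of $V_J$, so the second term is $O(\epsilon_J|\mathbf a|)$. Adding the sampling error from \eqref{cheb} and the quadratic remainder,
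\begin{align*}
\sqrt n\,|\Pn\{u(\psi_{\ell^*}-\psi_\ell)\}|
&\le C\big(\sqrt n\,J^{-2}|\mathbf a|+\nu\sqrt J\,|\mathbf a|+\sqrt{nJ}\,|\mathbf a|^2\big)\\
&\le C\big(\nu J^{-3/2}+\nu^2J^{3/2}/\sqrt n\big).
\end{align*}
Steps 2 and 3 and \eqref{small} give \eqref{expand}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}(b)}

Take $m=q_1$ as computed under $P_0$, and let
\[
u_\vartheta=\pm\frac{d\,\tilde e}{v\,\|\tilde e\|_\omega},
\]
with the plus sign if $\bar\gamma\ge\beta_1$ and the minus sign otherwise. Lemma~\ref{l:approx} and Assumption~\ref{a:nondeg} give $\|u_\vartheta\|_\infty\le C\sqrt J$. Because $\omega=fd^2/v$ and $\tilde e$ is a projection residual,
\[
\E_0(u^2v)=1,\qquad \E_0(ud\rho)=0\ \text{ for }\rho\in V_J,\qquad \sqrt n\,\E_0(ude)=\mu .
\]
Fix $z'>z_\alpha$. Let $\CS_n$ consist of the $\vartheta\in[-1,1]$ for which some $\ell$ fits $\vartheta$ and satisfies
\begin{equation}\label{test}
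\sqrt n\,\Pn(u_\vartheta\psi_\ell)\le z'\max\{1,\Pn(u_\vartheta^2\psi_\ell^2)\}^{1/2}.
\end{equation}
The admissible predictors form a compact set and both conditions are continuous in $\ell$, so membership is jointly measurable in $\vartheta$ and the data.

\emph{Coverage.} Let $(P,\ell)$ be any member of $\mathcal M_J$, with effect $\theta$. By \eqref{moment}, \eqref{Ubound} and Markov's inequality, $\ell$ fails to fit $\theta$ with probability at most $80/t_n^2$. The variable $W=u_\theta\psi_\ell$ has mean zero under $P$, and $|W|\le C\sqrt J$.

If $\operatorname{var}W\le z'^2\{1-\Phi(z')\}$, Chebyshev's inequality shows that \eqref{test} fails with probability at most $1-\Phi(z')$. Otherwise the variance is bounded away from zero. The Berry--Esseen error is then $O(\sqrt{J/n})$, and $\Pn W^2/\operatorname{var}W$ has mean one and variance $O(J/n)$. So \eqref{test} fails with probability at most $1-\Phi(z')+o(1)$. These bounds are uniform over $\mathcal M_J$, and $1-\Phi(z')<\alpha$. Thus $\CS_n$ is honest for all large $n$.

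\emph{Length.} Under $P_0$, the variable $\xi=\sqrt n\,\Pn(u\psi_{\bar\ell})$ has mean zero and variance one. By the Berry--Esseen theorem it is asymptotically normal, uniformly in $\vartheta$. Apply \eqref{cheb} to $u^2$ and $u^2\psi_{\bar\ell}^2$, whose root mean squares are $O(\sqrt J)$. Together with \eqref{close}, this shows that the maximum in \eqref{test} is $1+o(1)$ for every fitting $\ell$, outside an event of probability $C/\nu^2$. By \eqref{expand},
\[
P_0(\vartheta\in\CS_n)\le P_0\{\xi\le z'-\mu+o(1)(1+\mu)\}+C/\nu^2 .
\]
Normal approximation and Chebyshev's inequality give, respectively,
\begin{equation}\label{two}
P_0(\vartheta\in\CS_n)\le\Phi(z'-\mu)+o(1),\qquad
P_0(\vartheta\in\CS_n)\le\frac{C}{1+\mu^2}.
\end{equation}

Pass to a subsequence with $\kappa_n\to\kappa\in[0,\infty]$, and let $\Lambda_{z'}$ denote $\Lambda$ with $z'$ in place of $z_\alpha$. Suppose first that $\kappa<\infty$. By \eqref{close}, a fixed $\vartheta\notin\Theta(G)$ is included with probability tending to zero. The first bound in \eqref{two} and \eqref{Delta} then give $\limsup\E_0|\CS_n|\le\Lambda_{z'}(\kappa)$.

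Suppose next that $\kappa=\infty$. For $\vartheta\notin\Theta(G)$ we have $\mu\ge c\kappa_n$, so these values contribute $O(\kappa_n^{-2})$ to the expected length. On $\Theta(G)$, substitute $\vartheta=\Theta(\beta_1+t/\kappa_n)$. The second bound in \eqref{two} dominates the integrand by $C/(1+t^2)$. The first bound then shows that $\limsup\kappa_n\E_0|\CS_n|$ is at most the limit in \eqref{limit} with $z'$ in place of $z_\alpha$.

In both cases, letting $z'\downarrow z_\alpha$ gives $\limsup L_n/\Lambda(\kappa_n)\le1$. With part (a), this proves part (b). \qed

\subsection{Proof of Theorem~\ref{t:explicit}}

\emph{Coverage.} Evaluate \eqref{explicit} at the true $\ell$ and $\theta$. By \eqref{Ubound} and Markov's inequality, the first inequality fails with probability at most $\alpha/2$. With $m=1/2$ we have $|\psi_\ell|\le1$. Given the covariates, the variables $\psi_\ell$ are independent with mean zero, so $n|\Pn(\mathbf p\psi_\ell)|^2$ has conditional mean at most $\Pn|\mathbf p|^2$. The second inequality thus also fails with probability at most $\alpha/2$.

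\emph{Length.} Since $|\widehat\CS_n|\le2$, we may assume that $\kappa_n\ge1$. Then $J\le n^{1/5}$ and Lemma~\ref{l:expand} is available. For large $n$, the first inequality in \eqref{explicit} implies that $\ell$ fits $\vartheta$.

Fix $\vartheta$. By Assumption~\ref{a:nondeg}, $|g''|\ge c$ at one of the endpoints, and by symmetry we take it to be $0$. On $[0,h]$, every natural spline lies in the span of $1,x,x^3$. Let $T$ be the residual of $x^2$ after projection on this span in $L^2([0,h],fd)$, extended by zero. By scaling, $\|T\|_{fd}\asymp h^{5/2}$.

The function $u=\pm T/\|T\|_{fd}$ is a linear combination of the entries of $\mathbf p$ with bounded coefficients. By (S2) and its construction, it meets the conditions of Lemma~\ref{l:expand}. Taylor expansion of $g$ at $0$ gives
\[
\E_0(ude)=(\bar\gamma-\beta_1)\E_0(udg)=\pm(\bar\gamma-\beta_1)\big\{\tfrac12g''(0)\|T\|_{fd}+O(h^{9/2})\big\}.
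\]
With the appropriate sign, $\sqrt n\,\E_0(ude)\ge c\mu$.

The variable $|\mathbf p|^2$ has bounded mean and root mean square $O(\sqrt J)$. By \eqref{cheb}, $\Pn|\mathbf p|^2\le C$ outside an event of probability $\nu^{-2}$. The second inequality in \eqref{explicit} then implies $\sqrt n\,\Pn(u\psi_\ell)\le C$. By \eqref{expand}, outside an event of probability $C/\nu^2$, the inclusion $\vartheta\in\widehat\CS_n$ requires
\[
\sqrt n\,\Pn(u\psi_{\bar\ell})\le C-c\mu .
\]
The left side has mean zero and bounded variance. Hence $P_0(\vartheta\in\widehat\CS_n)\le C/(1+\mu^2)$. Since $\mu\asymp\kappa_n|\bar\gamma-\beta_1|$, integration over $\vartheta$ gives $\E_0|\widehat\CS_n|\le C/\kappa_n=CJ^{5/2}/\sqrt n$. \qed

\end{document}
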